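\documentclass[conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\EX}{\mathbb{E}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\hS}{\hat{\mathbf{S}}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\cA}{\mathcal{A}}

\begin{document}

\title{Layered Ciphers for Multimodal Sources When the Eavesdropper Holds Some Modalities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kozlov, Mirmohseni and Tafazolli showed that one key protects all subsets of a multimodal source at once. We ask what protection remains when the eavesdropper already holds a set $B$ of modalities and wants a set $A$, while the encoder knows only a list of possible pairs $(A,B)$. We study ciphers that lock part of each layer of a successive description. Consider degraded wiretap channels whose eavesdropper output is a function of the input, such as a public noiseless link. For these, layered ciphers give the exact single-letter region under distortion and perception constraints in two cases. The first, at any rate, is that every held set $B$ lies in every total set $A\cup B$. The second, at the minimum rate or under lossless reconstruction of the observed modalities, is that whenever a held set and a total set are incomparable, all other such sets are comparable with both. This case includes all chains, and all lists on two modalities. The number of layers needed is unbounded, even if the encoder observes one bit per sample. Examples show that neither the condition on the channel nor the condition on the list can simply be dropped.
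\end{abstract}

\section{Introduction}
Secure transmission of a source with $m$ modalities was studied in \cite{kozlov}, following work on two components that goes back to \cite{yamamoto}. On a less noisy wiretap channel, the optimal codes of \cite{kozlov} give every subset $F$ of modalities the equivocation
\begin{equation}
\min\{H(\bS_F),\,H(\bS_F|\hS)+\sigma\}, \label{eq:old}
\end{equation}
where $\hS$ is the reconstruction and $\sigma$ is the key rate plus the secrecy supplied by the channel. Each subset enjoys the whole of $\sigma$.

However, modalities can reach an eavesdropper by other routes. She may record the audio of a scene herself and tap the link to obtain the video. If she holds the modalities in $B$ and wants those in $A$, her equivocation is the difference between the values of \eqref{eq:old} at $A\cup B$ and at $B$. Once $I(\bS_B;\hS)\ge\sigma$, this difference is $H(\bS_A|\bS_B,\hS)$, exactly as if there were no key. Publishing $\bS_B$ and spending the key on the rest defeats this eavesdropper, but helps any other who wants $\bS_B$.

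For one eavesdropper who has side information and wants the whole source, two-layer codes are optimal over noiseless links, both without a key \cite{villard} and with one \cite{ghourchian}. A public first layer also appears in \cite{schieler}, and in \cite{tandon}, where each receiver holds one lossless source and should learn little about the others. Over noisy channels, side information at the eavesdropper can favour analogue transmission \cite{vps}. With several pairs $(A,B)$, some of the entropies $H(\bS_F^k|Z^n)$ must be large and others small. This is an entropy characterisation problem. It is solved for two channels \cite[Ch.~15]{ckbook} and for two lossless components \cite{li}, and it is open in general.

In this paper, we solve the secrecy problem for two classes of lists, with any number of pairs and of observed or hidden modalities. The outer bound holds for degraded channels, and it meets the inner bound when the eavesdropper's output is a function of the input. For the first class, which contains the constraints of \cite{kozlov}, the result holds at every rate and two layers suffice. For the second and larger class, it holds at the minimum rate and under lossless reconstruction. Here arbitrarily many layers may be needed, each with its own share of the key. Layered secrecy is known for degraded broadcast channels \cite{zou}, and our entropy formula is of the type met in hierarchical random codes \cite{merhav}. The main contribution is the converse, which extracts the layers and the key shares from an arbitrary code.

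\section{Problem Statement}
\subsection{Notation}
All random variables (r.v.s) have finite alphabets, logarithms are binary, and $H_b$ is the binary entropy function. We write $[m]\doteq\{1,\dots,m\}$, $[x]^+\doteq\max\{x,0\}$, $\bS_F\doteq(S_i)_{i\in F}$ and $\bS_{-i}\doteq\bS_{[m]\setminus\{i\}}$. The alphabets of $\bS$ and $\hS$ are $\mathcal S$ and $\hat{\mathcal S}$. In a block $\bS_F^k$, the $j$-th sample is $\bS_{F,j}$, the earlier samples are $\bS_F^{j-1}$, and the later ones are $\bS_{F,j+1}^k$. The index $J$ is uniform on $[k]$ and independent of the system. Two sets are comparable if one contains the other.

\subsection{Problem Statement}
The system is that of \cite{kozlov}. The source $\bS=(S_1,\dots,S_m)$ is i.i.d.\ over time. A stochastic encoder observes $\bS_E^k$, where $\emptyset\ne E\subseteq[m]$, and an independent uniform key $K$ of $\lfloor kR_k\rfloor$ bits. It sends $X^n$ over a memoryless channel $p_{YZ|X}$, and a stochastic decoder forms $\hS^k$ from $(Y^n,K)$. The capacity and the secrecy capacity are $C$ and $C_s$. The channel is degraded if $p_{YZ|X}=p_{Y|X}p_{Z|Y}$. Modality $i$ has a finite distortion measure $d_i$ and a perception measure $\phi_i$, convex and continuous in its second argument.

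Only the secrecy requirement changes. Let $\cA$ be a non-empty list of pairs $(A,B)$ of disjoint subsets of $[m]$, with $A\ne\emptyset$. We call $B$ a \emph{held set} and $A\cup B$ a \emph{total set}.

\begin{definition}[Achievable Tuple]\label{def:ach}
A tuple $(r,R_k,\bD,\bP,\boldsymbol\Delta)$ is achievable if, for every $\epsilon>0$ and all large $k$, some code with $n/k\le r+\epsilon$ satisfies
\begin{align}
&\tfrac1k\textstyle\sum_{j}\EX d_i(S_{i,j},\hat S_{i,j})\le D_i+\epsilon,\label{eq:dist}\\
&\textstyle\max_j\phi_i(p_{S_i},p_{\hat S_{i,j}})\le P_i+\epsilon,\label{eq:perc}\\
&\tfrac1kH(\bS_A^k|\bS_B^k,Z^n)\ge\Delta_{A|B}-\epsilon\label{eq:sec}
\end{align}
for all $i\in[m]$ and $(A,B)\in\cA$.
\end{definition}

Let $\mathcal P(\bD,\bP)$ be the set of test channels $p_{\hS|\bS_E}$ with $\EX d_i(S_i,\hat S_i)\le D_i$ and $\phi_i(p_{S_i},p_{\hat S_i})\le P_i$ for all $i$. The rate-distortion-perception function $R(\bD,\bP)$ is the minimum of $I(\bS_E;\hS)$ over this set \cite[Lemma~1]{kozlov}. By compactness, it is right-continuous.

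\begin{definition}[Classes of Lists]
The list is \emph{centred} if every held set is contained in every total set. A \emph{crossing} consists of a held set and a total set that are incomparable. It is \emph{isolated} if every other held or total set is comparable with both of its members.
\end{definition}

\begin{remark}
The list of \cite{kozlov}, in which every $B$ is empty, is centred. So is the list of all pairs $(A,[m]\setminus A)$. Centred lists have no crossings. Neither do lists whose held and total sets form a chain, as with ordered clearance levels. For $m=2$, every crossing of every list is isolated.
\end{remark}

\subsection{Layerings}
\begin{definition}[Layering]
A layering consists of r.v.s $U_1,\dots,U_N$ with $U_N=\hS$ and $\bU_{[N]}\to\bS_E\to\bS$, and of numbers $0=x_0\le x_1\le\dots\le x_N$. It is \emph{admissible} if $p_{\hS|\bS_E}\in\mathcal P(\bD,\bP)$. Its \emph{profile} is
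\begin{equation}
g(F)\doteq\min_{0\le\ell\le N}\bigl\{H(\bS_F|\bU_{[\ell]})+x_\ell\bigr\},\quad F\subseteq[m].\label{eq:profile}
\end{equation}
\end{definition}
The number $x_\ell$ is the secrecy spent on the first $\ell$ layers. For $N=1$, the profile is \eqref{eq:old}.

\section{Main Results}
\subsection{Equivocation of a Layered Cipher}
In the next lemma, $M$ is the public part of the description and $M'$ is the locked part.

\begin{lemma}[Profile]\label{lem:profile}
Fix a layering and $\delta>0$. For large $k$, there are a stochastic encoder of $\bS_E^k$ into a uniform bit string $(M,M')$ and a decoder $(M,M')\mapsto\hS^k$ such that:
\begin{enumerate}
\item the string has at most $k(I(\bS_E;\bU_{[N]})+\delta)$ bits, of which at most $kx_N$ belong to $M'$;
\item $p_{\bS_J\hS_J}\to p_{\bS\hS}$, and $p_{\hS_j}\to p_{\hS}$ uniformly in $j$;
\item $\frac1kH(\bS_F^k|M)\to g(F)$ for every $F\subseteq[m]$.
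\end{enumerate}
\end{lemma}
The proof is in Subsection~\ref{sub:lemma}.

\subsection{Outer and Inner Bounds}
\begin{theorem}[Outer Bound]\label{thm:outer}
Let the channel be degraded, and assume one of the following.
\begin{itemize}
\item[(I)] The list is centred.
\item[(II)] All crossings are isolated, and
\begin{equation}
\min\{rC,H(\bS_E)\}\le R(\bD,\bP).\label{eq:limit}
\end{equation}
\end{itemize}
If $(r,R_k,\bD,\bP,\boldsymbol\Delta)$ is achievable, then there are $p_X$ and an admissible layering such that
\begin{align}
I(\bS_E;\bU_{[N]})&\le rI(X;Y),\label{eq:rate}\\
x_N&\le R_k+rI(X;Y|Z),\label{eq:key}\\
\Delta_{A|B}&\le g(A\cup B)-g(B),\ \ \forall(A,B)\in\cA.\label{eq:eqv}
\end{align}
One may take $N\le|\cA|+1$ and $|\mathcal U_\ell|\le|\mathcal S||\hat{\mathcal S}|+N2^m$.
\end{theorem}
Condition \eqref{eq:limit} holds at the smallest $r$ that supports $(\bD,\bP)$. It holds at every $r$ if $\bS_E$ must be reconstructed with zero Hamming distortion, which we call lossless.

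\begin{theorem}[Inner Bound]\label{thm:inner}
For any channel and any list, let $Q\to V\to X\to(Y,Z)$ and
\begin{align*}
c_0&\doteq\min\{I(Q;Y),I(Q;Z)\},\\
c_1&\doteq[I(V;Y|Q)-I(V;Z|Q)]^+.
\end{align*}
A tuple is achievable if some admissible layering satisfies \eqref{eq:eqv}, $I(\bS_E;\bU_{[N]})\le r(c_0+c_1)$ and $x_N\le R_k+rc_1$.
\end{theorem}

\begin{corollary}[Exact Region]\label{cor:exact}
Let the channel be degraded, with $Z$ a function of $X$. Under (I) or (II), the conditions of Theorem~\ref{thm:outer} are necessary and sufficient. Under (I), they are equivalent to the existence of $p_X$ and $(U,\hS)\to\bS_E\to\bS$, with $p_{\hS|\bS_E}\in\mathcal P(\bD,\bP)$, such that $I(\bS_E;U,\hS)\le rI(X;Y)$ and
\begin{equation}
\Delta_{A|B}\le H(\bS_A|\bS_B,U)-[I(\bS_{A\cup B};\hS|U)-\sigma]^+\label{eq:centred}
\end{equation}
for all $(A,B)\in\cA$, where $\sigma=R_k+rI(X;Y|Z)$.
\end{corollary}
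These statements are proved in Subsections~\ref{sub:outer} and~\ref{sub:inner}. If every $B$ is empty, a constant $U$ is optimal and \eqref{eq:centred} reduces to \eqref{eq:old}. In general, the eavesdropper is conceded the layers up to the index that attains the minimum in $g(B)$. The shares $x_\ell-x_{\ell-1}$ decide which held sets open which layers.

\begin{remark}[Limits of the Result]\label{rem:limits}
Appendix~\ref{app:examples} gives two examples. With an erasure eavesdropper, the outer bound is not tight, even for a single pair. Hence secrecy capacity and key rate, which are interchangeable in \eqref{eq:old}, are no longer so. With non-isolated crossings, an achievable tuple may admit no layering. We do not know whether \eqref{eq:limit} can be removed from (II).
\end{remark}

\subsection{Two Evaluations}
In this subsection, $Y=Z=X$ and $r\log|\mathcal X|\ge H(\bS_E)$. The only fidelity requirement is lossless reconstruction of $\bS_E$.

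First, let $m=2L+1$ and $E=\{m\}$. Let $S_m\to S_{m-1}\to\dots\to S_1$ be uniform $\pm1$ r.v.s linked by binary symmetric channels. Their correlations $\rho_i\doteq\EX S_iS_m$ satisfy $0\doteq\rho_0<\rho_1<\dots<\rho_m=1$. Eavesdropper $\ell\in[L]$ holds $\bS_{[2\ell-1]}$ and wants $S_{2\ell}$. With $\psi(y)\doteq1-H_b(\frac{1+y}2)$, define
\begin{align*}
\alpha_\ell(y)&\doteq\psi(\rho_{2\ell-1}y)-\psi(\rho_{2\ell-2}y),\\
\beta_\ell(y)&\doteq\psi(\rho_{2\ell}y)-\psi(\rho_{2\ell-1}y).
\end{align*}

\begin{theorem}[Unbounded Depth]\label{thm:depth}
Fix $0<y_1<\dots<y_L<1$, and require the equivocation $H(S_{2\ell}|S_{2\ell-1})-\beta_\ell(y_\ell)$ at eavesdropper $\ell$. The least key rate is
\begin{equation}
\psi(\rho_{2L})-\textstyle\sum_{\ell=1}^L\bigl(\alpha_\ell(y_\ell)+\beta_\ell(y_\ell)\bigr).\label{eq:depth}
\end{equation}
Every layering that attains it has at least $L+1$ layers.
\end{theorem}

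Second, let $E=[m]$, and let $p=p_{\bS}$ be non-degenerate and positive on the product of the alphabets. Its \emph{approximate tensorisation constant} $\tau$ is the least number such that, for all distributions $q$,
\begin{equation}
D(q\|p)\le\tau\textstyle\sum_{i}\bigl(D(q\|p)-D(q_{-i}\|p_{-i})\bigr).\label{eq:AT}
\end{equation}
This constant is used to bound the mixing time of Glauber dynamics \cite{caputo}. It equals one for independent modalities, and it is finite by comparison with the uniform distribution \cite{holley}.

\begin{corollary}[Key Saved per Leaked Bit]\label{cor:AT}
Protect each $S_i$, with equivocation $\Delta_i$, against an eavesdropper who holds $\bS_{-i}$. Then $\tau$ is the least number for which all achievable tuples satisfy
\begin{equation}
H(\bS)-R_k\le\tau\textstyle\sum_i\bigl(H(S_i|\bS_{-i})-\Delta_i\bigr).\label{eq:exchange}
\end{equation}
\end{corollary}
Thus full secrecy against these $m$ eavesdroppers needs the key rate $H(\bS)$, although $H(S_i|\bS_{-i})$ suffices against the $i$-th alone. The corollary is an instance of the duality between rate regions and tensorising constants \cite{beigi}. Both evaluations are proved in Appendix~\ref{app:eval}.

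\section{Proofs}
We use two standard facts. Call $\bS^k$ and $\bT^k$ \emph{$\theta$-close} if $\Pr(\bS_J\ne\bT_J)\le\theta$.

\emph{Marton's inequality} \cite{marton}. If $\mathsf Q$ is a product distribution on sequences of length $k$ and $D(\mathsf P\|\mathsf Q)\le k\gamma$, then $\mathsf P$ and $\mathsf Q$ have a $\sqrt\gamma$-close coupling.

\emph{Fano's inequality.} If $\bS^k$ and $\bT^k$ are $\theta$-close with $\theta\le\frac12$, then for every $F$ and every r.v.\ $\Omega$,
\begin{equation}
\tfrac1k\bigl|H(\bS_F^k|\Omega)-H(\bT_F^k|\Omega)\bigr|\le H_b(\theta)+\theta\log|\mathcal S|.\label{eq:fano}
\end{equation}

\subsection{Proof of Lemma~\ref{lem:profile}}\label{sub:lemma}
Let $I_\ell\doteq I(\bS_E;U_\ell|\bU_{[\ell-1]})$. The Markov chain gives $I(\bS_F;U_\ell|\bU_{[\ell-1]})\le I_\ell$ for all $F$. Hence, if $x_\ell\ge x_{\ell-1}+I_\ell$, term $\ell$ in \eqref{eq:profile} is at least term $\ell-1$. Lowering $x_1,\dots,x_N$ in turn, we may therefore assume $0\le x_\ell-x_{\ell-1}\le I_\ell$ without changing $g$.

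\subsubsection{Codebook}
Give layer $\ell$ an index of $\lceil k(I_\ell+\frac{\delta}{2N})\rceil$ bits, and lock $\lfloor k(x_\ell-x_{\ell-1})\rfloor$ of them. The locked bits form $M'$ and the others form $M$, so claim 1 holds. The number $b_\ell$ of locked bits in the first $\ell$ layers lies in $[kx_\ell-N,kx_\ell]$.

Generate a tree of codewords. For each value of the first $\ell$ indices, draw $u_\ell^k$ memorylessly from $p_{U_\ell|\bU_{[\ell-1]}}$ given its ancestors. As in \cite{song}, consider an idealised distribution $\mathsf Q$. Under $\mathsf Q$, the indices are uniform, and $\bT^k$ is drawn from the selected path through $p_{\bS|\bU_{[N]}}$.

The first-layer subtrees are i.i.d.\ and exponentially many. Hoeffding's inequality and a union bound over $j$ show that, in probability over the codebook,
\begin{equation}
\textstyle\max_j\|\mathsf Q_{\bU_{[N],j}}-p_{\bU_{[N]}}\|_{\mathrm{TV}}\to0.\label{eq:marg}
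\end{equation}

\subsubsection{Entropies}
For each $\ell$, the string $M$ and $b_\ell$ locked bits determine the first $\ell$ codewords. By \eqref{eq:marg},
\begin{align}
H(\bT_F^k|M)&\le b_\ell+\textstyle\sum_jH(\bT_{F,j}|\bU_{[\ell],j})\nonumber\\
&\le k\bigl(x_\ell+H(\bS_F|\bU_{[\ell]})\bigr)+o(k).\label{eq:up}
\end{align}
For the reverse bound, condition on the indices, the selected path and $\bT^k$, and average over the rest of the codebook. The number $\mathsf Q(\bT_F^k|M)$ is the mean likelihood of the paths with public part $M$. A fraction at most $2^{-b_\ell}$ of them share exactly $\ell$ initial indices with the selected path, and their later codewords are fresh draws. The conditional mean of $\mathsf Q(\bT_F^k|M)$ is therefore at most
\begin{equation}
\textstyle\sum_{\ell=0}^N2^{-b_\ell}\prod_jp_{\bS_F|\bU_{[\ell]}}(\bT_{F,j}|\bU_{[\ell],j}).\label{eq:mean}
\end{equation}
Averaged over codebooks, the selected path and $\bT^k$ are i.i.d.\ over time. By the law of large numbers, \eqref{eq:mean} is at most $2^{-kg(F)+o(k)}$ with probability tending to one. By Markov's inequality, the same holds for $\mathsf Q(\bT_F^k|M)$. Since $-\log\mathsf Q(\bT_F^k|M)\ge0$, all but a vanishing fraction of codebooks satisfy
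\begin{equation}
H(\bT_F^k|M)\ge kg(F)-o(k).\label{eq:low}
\end{equation}
The same argument with $F=E$ and all bits locked has $b_\ell\ge kI(\bS_E;\bU_{[\ell]})$, and gives
\begin{equation}
H(\bT_E^k)\ge kH(\bS_E)-o(k).\label{eq:full}
\end{equation}
Fix codebooks that satisfy \eqref{eq:marg}, \eqref{eq:full}, and \eqref{eq:low} for all $F$.

\subsubsection{Encoder}
By \eqref{eq:marg} and \eqref{eq:full}, $D(\mathsf Q_{\bT_E^k}\|p_{\bS_E^k})=o(k)$. Marton's inequality gives an $o(1)$-close coupling of $\bS_E^k$ and $\bT_E^k$. The encoder draws $\bT_E^k$ from this coupling given $\bS_E^k$, and then draws the indices from $\mathsf Q(\cdot|\bT_E^k)$. They are exactly uniform. The decoder outputs the last codeword of the path.

For the analysis, draw the hidden components of $\bS_j$ and $\bT_j$ from $p_{\bS|\bS_E}$, independently over $j$, and make them equal whenever $\bS_{E,j}=\bT_{E,j}$. Then $(\bS^k,M,M')$ has its actual distribution, $(\bT^k,M,M')$ has distribution $\mathsf Q$, and $\bS^k$ and $\bT^k$ are $o(1)$-close. Claim 2 follows from \eqref{eq:marg}. Claim 3 follows from \eqref{eq:fano}, \eqref{eq:up} and \eqref{eq:low}.

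\subsection{Proof of Theorem~\ref{thm:outer}}\label{sub:outer}
The following lemma produces one layer and its value of $x$. Its first claim is the telescoping identity of Csisz\'ar and K\"orner \cite{ckbook}. The other claims compare the same auxiliary r.v.\ with the remaining subsets.

\begin{lemma}\label{lem:cut}
Let $(\bT^k,\Omega)$ have any distribution, and let $G,G'\subseteq[m]$. Put $U\doteq(\Omega,J,\bT_{G'}^{J-1},\bT_{G,J+1}^k)$ and
\[
e(F)\doteq\tfrac1kH(\bT_F^k|\Omega)-H(\bT_{F,J}|U).
\]
Then $e(G)=e(G')\doteq x\ge0$, and
\begin{align}
e(F)&\ge x\quad\text{if }G\subseteq F\subseteq G',\label{eq:in}\\
e(F)&\le x\quad\text{if }F\subseteq G\cap G'\text{ or }F\supseteq G\cup G'.\label{eq:out}
\end{align}
\end{lemma}
\begin{IEEEproof}
The $j$-th increment of $H(\bT_{G'}^j,\bT_{G,j+1}^k|\Omega)$ is $H(\bT_{G',J}|U,J=j)-H(\bT_{G,J}|U,J=j)$. Summing over $j$ gives $e(G')=e(G)$. For $F_1\subseteq F_2$, the chain rule gives
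\begin{align*}
e(F_2)-e(F_1)={}&H(\bT_{F_2,J}|\bT_{F_1,J},U')\\
&-H(\bT_{F_2,J}|\bT_{F_1,J},U),
\end{align*}
where $U'\doteq(\Omega,J,\bT_{F_2}^{J-1},\bT_{F_1,J+1}^k)$. Take $(F_1,F_2)=(G,F)$. If $F\subseteq G'$, then $U$ determines $U'$, which gives \eqref{eq:in}. If $F\supseteq G'$, then $U'$ determines $U$, which gives the second case of \eqref{eq:out}. For $F\subseteq G\cap G'$, take $(F_1,F_2)=(F,G')$. Then $U$ determines $U'$, so $e(F)\le e(G')$. The choice $F=\emptyset$ gives $x\ge0$.
\end{IEEEproof}

Fix $\epsilon>0$ and a code as in Definition~\ref{def:ach}. By linearity of the distortions and convexity of the $\phi_i$, the test channel $p_{\hS_J|\bS_{E,J}}$ lies in $\mathcal P(\bD+\epsilon,\bP+\epsilon)$. Let $p_X$ be the time-averaged input distribution, and put
\[
W\doteq(Y^n,Z^n,K,\hS^k),\qquad h(F)\doteq\tfrac1kH(\bS_F^k|Z^n).
\]
Then \eqref{eq:sec} reads $\Delta_{A|B}-\epsilon\le h(A\cup B)-h(B)$. Also,
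\begin{align}
I(\bS^k;W)&\overset{(a)}{=}I(\bS^k;Y^n|K)\overset{(b)}{\le}nI(X;Y),\label{eq:W1}\\
I(\bS^k;W|Z^n)&\le H(K)+I(\bS^k;Y^n|Z^n,K)\nonumber\\
&\overset{(b)}{\le}kR_k+nI(X;Y|Z)\doteq k\sigma,\label{eq:W2}
\end{align}
where (a) holds because $(Z^n,\hS^k)$ is generated from $(Y^n,K)$ and $K$ is independent of the source, and (b) because the channel is memoryless. Since the source is i.i.d.,
\begin{equation}
I(\bS_J;W,J,\bS^{J-1})=\tfrac1kI(\bS^k;W)\le\tfrac nkI(X;Y).\label{eq:W3}
\end{equation}

\subsubsection{Case (I)}
Apply Lemma~\ref{lem:cut} to $(\bS^k,Z^n)$, with $G=\emptyset$ and with $G'$ the union of the held sets. Then $x=0$, and $(U,\hS_J)\to\bS_{E,J}\to\bS_J$. Every total set $F$ contains $G'$. For such $F$ and every held set $B$,
\begin{equation}
\begin{aligned}
h(B)&\ge H(\bS_{B,J}|U),\qquad h(F)\le H(\bS_{F,J}|U),\\
h(F)&\le\tfrac1kH(\bS_F^k|W)+\sigma\le H(\bS_{F,J}|U,\hS_J)+\sigma.
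\end{aligned}\label{eq:caseI}
\end{equation}
The first line is Lemma~\ref{lem:cut}. The second uses \eqref{eq:W2} and the chain rule. Take the layering $(U,\hS_J)$ with $x_1=0$ and $x_2=\sigma$. It has $g(F)\ge h(F)$ and $g(B)\le h(B)$, and its rate is bounded by \eqref{eq:W3}.

\subsubsection{Case (II), ordering the sets}
We construct pairs $(G_\ell,G'_\ell)$, $\ell\in[L]$, with $L\le|\cA|$, such that:
\begin{itemize}
\item[(i)] $G_\ell\cup G'_\ell\subseteq G_{\ell+1}\cap G'_{\ell+1}$;
\item[(ii)] for each held set $B$, some $\ell$ has $B\in\{G_\ell,G'_\ell\}$ or $G_\ell\subseteq B\subseteq G'_\ell$;
\item[(iii)] for each total set $F$, every $\ell$ has $F\in\{G_\ell,G'_\ell\}$, $F\subseteq G_\ell\cap G'_\ell$, or $F\supseteq G_\ell\cup G'_\ell$.
\end{itemize}
Each crossing, counted as an unordered pair of sets, gives one pair. A set comparable with two incomparable sets lies below both or above both. Isolation therefore gives (iii) for these pairs. It also shows that two different crossings share no member, and that one lies entirely below the other.

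The held sets that belong to no crossing are comparable with all total sets. Group them according to which total sets they contain. Each group gives a pair, namely its intersection and its union. A total set is contained in all members of a group or contains them all, which gives (iii). Two groups are separated by a total set, so one lies entirely below the other. A group lies above a crossing if its members contain the total set of that crossing, and below it otherwise. Sorting the pairs gives (i), and (ii) holds by construction. Each pair accounts for a different held set, so $L\le|\cA|$.

\subsubsection{Case (II), replacing the source}
The auxiliary r.v.s will now contain future samples, so \eqref{eq:W3} would not bound their rate. We first replace the source by a nearby sequence that is memoryless given $W$. Let $q\doteq p_{\bS_J|\hS_J}$, and define
\begin{align*}
\gamma&\doteq\tfrac1k\EX D\bigl(p_{\bS^k|W}\big\|\textstyle\prod_jq(\cdot|\hS_j)\bigr)\\
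&=\tfrac1kI(\bS^k;W)-I(\bS_J;\hS_J)\\
&\le\min\{(r+\epsilon)C,H(\bS_E)\}-R(\bD+\epsilon,\bP+\epsilon).
\end{align*}
The last step uses \eqref{eq:W1} and $W\to\bS_E^k\to\bS^k$. By \eqref{eq:limit}, $\gamma\to0$ as $\epsilon\to0$.

Apply Marton's inequality for each value of $W$, and then Jensen's inequality. This gives a sequence $\bT^k$ that is $\sqrt\gamma$-close to $\bS^k$ and has conditional distribution $\prod_jq(\cdot|\hS_j)$ given $W$. The pairs $(\bT_J,\hS_J)$ and $(\bS_J,\hS_J)$ have the same distribution. With $\tilde h(F)\doteq\frac1kH(\bT_F^k|Z^n)$, inequality \eqref{eq:fano} gives $|\tilde h-h|\le\eta$, where $\eta\to0$ as $\epsilon\to0$.

\subsubsection{Case (II), the layering}
For $\ell\in[L]$, let $U_\ell$ and $x_\ell$ be given by Lemma~\ref{lem:cut} for $(\bT^k,Z^n)$ and $(G_\ell,G'_\ell)$. By (i), $U_{\ell+1}$ determines $U_\ell$. Put $N\doteq L+1$, $U_N\doteq\hS_J$, and
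\[
x_N\doteq\tilde h([m])-H(\bT_J|\hS_J).
\]
The product form gives $\bU_{[L]}\to\hS_J\to\bT_J$. Together with $\hS_J\to\bT_{E,J}\to\bT_J$, this yields $\bU_{[N]}\to\bT_{E,J}\to\bT_J$. It also shows that the rate of the layering is $I(\bS_{E,J};\hS_J)$, which is bounded by \eqref{eq:W3}.

By the product form again, every $F$ satisfies
\[
\tilde h([m])-\tilde h(F)\ge\tfrac1kH(\bT^k|\bT_F^k,W)=H(\bT_J|\bT_{F,J},\hS_J).
\]
This is the case $\ell=N$ of the inequality
\begin{equation}
\tilde h(F)\le H(\bT_{F,J}|\bU_{[\ell]})+x_\ell.\label{eq:all}
\end{equation}
For $\ell=0$, \eqref{eq:all} holds for every $F$ by subadditivity and concavity of entropy. For $\ell\in[L]$, it holds for every total set, by (iii) and Lemma~\ref{lem:cut}. For $2\le\ell\le L$, it also holds for $F=G_{\ell-1}$, by (i). Hence, for $2\le\ell\le N$,
\begin{align*}
x_\ell&\ge\tilde h(G_{\ell-1})-H(\bT_{G_{\ell-1},J}|\bU_{[\ell]})\\
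&\ge\tilde h(G_{\ell-1})-H(\bT_{G_{\ell-1},J}|U_{\ell-1})=x_{\ell-1}.
\end{align*}
Since $x_1\ge0$, we have a layering. As $H(\bS_J|\hS_J)\ge\frac1kH(\bS^k|W)$, \eqref{eq:W2} gives $x_N\le\sigma+\eta$.

By \eqref{eq:all}, $g(F)\ge\tilde h(F)$ for every total set. By (ii) and Lemma~\ref{lem:cut}, $g(B)\le\tilde h(B)$ for every held set. Therefore
\[
\Delta_{A|B}\le g(A\cup B)-g(B)+\epsilon+2\eta.
\]

\subsubsection{Passing to the limit}
In both cases, take $\ell=1,\dots,N-1$ in turn. For each value of $\bU_{[\ell-1]}$, reweight $U_\ell$ by Carath\'eodory's theorem, leaving all distributions given $\bU_{[\ell]}$ unchanged. Preserve the conditional distribution of the source and the reconstruction, and the conditional entropy of every subset given $\bU_{[i]}$ for every $i\ge\ell$. After relabelling, $|\mathcal U_\ell|\le|\mathcal S||\hat{\mathcal S}|+N2^m$. The Markov chain, the test channel, the rate and the profile are unchanged. The layerings and $p_X$ now range over a compact set. Any limit point as $\epsilon\to0$ is admissible and satisfies \eqref{eq:rate}--\eqref{eq:eqv}.

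\subsection{Proofs of Theorem~\ref{thm:inner} and Corollary~\ref{cor:exact}}\label{sub:inner}
We use the theorem on broadcast channels with confidential messages \cite{ck78}. It gives codes for independent uniform messages $M_0$ and $M_1$, with rates tending to $c_0$ and $c_1$, such that $I(M_1;Z^n)=o(n)$. With vanishing error probability, both messages are decoded from $Y^n$, and $M_0$ is decoded from $Z^n$. Fano's inequality then gives $I(M_1;Z^n|M_0)=o(n)$.

If $c_0+c_1=0$, the layering is independent of the source. The encoder sends a constant and the decoder draws $\hS^k$ i.i.d., which suffices.

Otherwise, fix $r'\in(r,r+\epsilon)$ and $n=\lceil r'k\rceil$. Use Lemma~\ref{lem:profile} with $\delta<(r'-r)(c_0+c_1)$. Encrypt as many locked bits as possible with $K$ as a one-time pad. The remaining locked bits fit into $M_1$ for large $k$, and there are none if $c_1=0$. Place the public bits and the encrypted bits in the remaining positions of $(M_0,M_1)$, and fill unused positions with private uniform bits. The two messages are independent and uniform. The receiver recovers $(M,M')$ with vanishing error probability, so claim 2 of Lemma~\ref{lem:profile} gives \eqref{eq:dist} and \eqref{eq:perc}.

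Let $\Omega$ consist of the public, encrypted and filler bits. Then
\begin{align*}
H(\bS_A^k|\bS_B^k,Z^n)&\ge H(\bS_A^k|\bS_B^k,\Omega)-I(\bS^k;Z^n|\Omega)\\
&\overset{(a)}{\ge}H(\bS_A^k|\bS_B^k,M)-I(M_1;Z^n|M_0)\\
&\overset{(b)}{=}k\bigl(g(A\cup B)-g(B)\bigr)-o(k).
\end{align*}
Here (a) holds because the encrypted and filler bits are independent of $(\bS^k,M)$, $\Omega$ determines $M_0$, and $(\bS^k,\Omega)\to(M_0,M_1)\to Z^n$. Step (b) is claim 3. This proves Theorem~\ref{thm:inner}.

For Corollary~\ref{cor:exact}, degradedness gives $H(Z|Y)=H(Z|X,Y)=0$. The choice $Q=Z$ and $V=X$ has $c_0=H(Z)$ and $c_1=I(X;Y|Z)$, so $c_0+c_1=I(X;Y)$ and the bounds agree. Under (I), \eqref{eq:centred} is necessary by \eqref{eq:caseI} and the limiting step. It is sufficient because, for the layering $(U,\hS)$ with $x_1=0$ and $x_2=\sigma$, its right-hand side equals $g(A\cup B)-H(\bS_B|U)$, and $H(\bS_B|U)\ge g(B)$.

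\appendices
\section{Proofs of the Evaluations}\label{app:eval}
\subsection{Proof of Theorem~\ref{thm:depth}}
The held and total sets form a chain, so Corollary~\ref{cor:exact} applies. For an admissible layering, let $\Theta_i\doteq|\EX[S_m|\bU_{[i]}]|$ and
\[
\Lambda(\rho)\doteq\textstyle\max_{0\le i\le N}\{\EX\psi(\rho\Theta_i)-x_i\}.
\]
Then $\Lambda(0)=0$ and $g([t])=H(\bS_{[t]})-\Lambda(\rho_t)$. The constraints become $\Lambda(\rho_{2\ell})-\Lambda(\rho_{2\ell-1})\le\beta_\ell(y_\ell)$.

\emph{Concavity.} We need a variant of Mrs.\ Gerber's lemma \cite{wyner}: on $[0,1]$, $\alpha_\ell$ is a strictly increasing and strictly concave function of $\beta_\ell$. The function $\psi$ is a power series in $y^2$ with positive coefficients. Write $c<b<a$ for $\rho_{2\ell-2},\rho_{2\ell-1},\rho_{2\ell}$. The coefficients of $y^{2s-1}$ in $\alpha'_\ell$ and $\beta'_\ell$ have the ratio
\[
\frac{b^{2s}-c^{2s}}{a^{2s}-b^{2s}}=\frac{\int_c^b(t/b)^{2s-1}dt}{\int_b^a(t/b)^{2s-1}dt},
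\]
which strictly decreases in $s$. The quotient $\alpha'_\ell/\beta'_\ell$ is a weighted mean of these ratios. Raising $y$ multiplies the weights by factors that increase in $s$, so the quotient strictly decreases.

\emph{Converse.} Let $i$ attain the maximum in $\Lambda(\rho_{2\ell-1})$. Using the same index at $\rho_{2\ell}$ and at $\rho_{2\ell-2}$ gives
\begin{align*}
\EX\beta_\ell(\Theta_i)&\le\Lambda(\rho_{2\ell})-\Lambda(\rho_{2\ell-1})\le\beta_\ell(y_\ell),\\
\Lambda(\rho_{2\ell-1})-\Lambda(\rho_{2\ell-2})&\le\EX\alpha_\ell(\Theta_i)\le\alpha_\ell(y_\ell).
\end{align*}
The last step follows from the first line by Jensen's inequality. It is strict unless $\Theta_i=y_\ell$ almost surely. Since $\Theta_N=1$, we have $R_k\ge x_N\ge\psi(\rho_{2L})-\Lambda(\rho_{2L})$. Summing the increments of $\Lambda$ gives the lower bound \eqref{eq:depth}. Equality requires a layer with $\Theta_i=y_\ell$ for each $\ell$, in addition to the last layer.

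\emph{Achievability.} Put $y_{L+1}\doteq1$. Let $S_m=U_{L+1}\to U_L\to\dots\to U_1$ be linked by binary symmetric channels with $\EX U_\ell S_m=y_\ell$. Take $x_1=0$ and
\[
x_{\ell+1}=x_\ell+\psi(\rho_{2\ell}y_{\ell+1})-\psi(\rho_{2\ell}y_\ell).
\]
Since $\psi(\rho y_{\ell+1})-\psi(\rho y_\ell)$ increases in $\rho$, layer $\ell$ attains the maximum in $\Lambda$ on $[\rho_{2\ell-2},\rho_{2\ell}]$. The constraints hold with equality, and $x_{L+1}$ equals \eqref{eq:depth}.

\subsection{Proof of Corollary~\ref{cor:AT}}
The list is centred. Take $U$ from \eqref{eq:centred}, and let $t\doteq[H(\bS|U)-R_k]^+$. The sum in \eqref{eq:exchange} is at least $\sum_iI(S_i;U|\bS_{-i})+mt$. Averaging \eqref{eq:AT} over $q=p_{\bS|U=u}$ gives
\[
H(\bS)-R_k\le I(\bS;U)+t\le\tau\textstyle\sum_iI(S_i;U|\bS_{-i})+t.
\]
Since \eqref{eq:AT} forces $\tau\ge1/m$, this proves \eqref{eq:exchange}.

Conversely, for every $U$, the values $R_k=H(\bS|U)$ and $\Delta_i=H(S_i|\bS_{-i},U)$ are achievable. Given $q$ and a small $\theta>0$, take a binary $U$ with $\Pr(U=1)=\theta$ and $p_{\bS|U=1}=q$. Then $I(\bS_F;U)=\theta D(q_F\|p_F)+O(\theta^2)$ for all $F$. Letting $\theta\to0$ shows that every constant valid in \eqref{eq:exchange} is valid in \eqref{eq:AT}.

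\section{The Examples of Remark~\ref{rem:limits}}\label{app:examples}
In both examples, $E=[m]$ and reconstruction is lossless.

\emph{An erasure eavesdropper.} Let $S_1,S_2$ be independent uniform bits, $\cA=\{(\{1\},\{2\})\}$, $r=2$ and $R_k=0$. Let $Y=X$ be binary, and let $Z$ erase $X$ with probability $\frac12$. The outer bound allows equivocation $1$, with $U_1=S_2$, $x_1=0$ and $x_2=1$. However, every sequence of codes with vanishing distortion and $n\le2k+o(k)$ satisfies
\begin{align*}
H(S_1^k|S_2^k,Z^n)&\overset{(a)}{\le}H(X^n|S_2^k,Z^n)+o(k)\\
&\overset{(b)}{\le}\tfrac12H(X^n|S_2^k)+o(k)\overset{(a)}{\le}\tfrac k2+o(k).
\end{align*}
Both steps (a) use $H(\bS^k|X^n)=o(k)$, which also gives $H(X^n|S_2^k)\le n-k+o(k)$. Step (b) is Shearer's inequality: on average, the unerased coordinates carry at least half of $H(X^n|S_2^k)$.

\emph{Non-isolated crossings.} Let $S_1,\dots,S_4$ be independent Bernoulli($\theta$) r.v.s, with $0<\theta<\frac12$ and $v\doteq H_b(\theta)$. The link is public and noiseless, with rate at least $4v$, and $R_k=2v$. Require equivocation $v$ for each of $S_1,S_2$ given $(S_3,S_4)$, and for each of $S_3,S_4$ given $(S_1,S_2)$. Two independent one-layer ciphers, one per pair and each with key rate $v$, achieve this.

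Suppose that an admissible layering satisfies \eqref{eq:key} and \eqref{eq:eqv}. Let $a$ and $b$ attain the minima in $g(\{3,4\})$ and $g(\{1,2\})$. By symmetry, assume $a\le b$. For $i\in\{3,4\}$,
\[
v\le g(\{1,2,i\})-g(\{1,2\})\le H(S_i|S_1,S_2,\bU_{[b]}),
\]
so $S_i$ is independent of $\bU_{[a]}$. Moreover,
\[
H(S_3,S_4|\bU_{[a]})\le g(\{3,4\})\le g(\{1,3,4\})-v\le v,
\]
because $g\le x_N\le2v$. Given $\bU_{[a]}$, therefore, $S_4$ is a function of $S_3$, and both are Bernoulli($\theta$). As $\theta\ne\frac12$, this forces $S_4=S_3$ almost surely, contradicting their independence.

\end{document}
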